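# Flow Clustering of Directed Graphs in Constant Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The clusters of a directed graph often form a chain, with most edges leading from one cluster to the next. We ask how much of the graph must be read to place a single vertex in this chain. Suppose that some chain of $k$ clusters explains all but an $\varepsilon$ fraction of the edges. We show that $\mathrm{poly}(k/\varepsilon)$ random-walk steps per vertex give a chain explaining all but an $O(k\sqrt\varepsilon)$ fraction. This holds for every weighted digraph, regardless of its size, degrees or spectrum. We prove unconditionally that $k\sqrt\varepsilon$ is optimal, up to logarithmic factors, among all adaptive algorithms with such a budget. Improving it by a factor $T$ costs $\exp(T^{\Theta(1)})$ queries, and for fixed $k\ge3$ the cost is $\exp(\widetilde\Theta(T))$. The same tight trade-off holds for computing a minimum cut locally.

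## 1 Introduction

In a supply network, goods pass from producers through several tiers of intermediaries to consumers. Edge densities need not reveal the tiers, but edge directions do. Laenen and Sun [15] formalised this *flow structure* and proposed to recover it from one eigenvector of a Hermitian Laplacian. They also gave a sublinear-time implementation. Their guarantee requires a spectral parameter $\gamma_k(G)$ of order at least $k^3$, and their implementation visits every vertex. This leaves open what can be guaranteed on arbitrary digraphs, and how little of the input suffices.

For undirected clustering, and for cyclic patterns such as bipartiteness, even detecting the structure takes $\Omega(\sqrt n)$ queries [10]. A chain is different because it has two ends, and a random walk can find them. We determine how far this observation can be taken.

**Our contribution.** Normalise the total edge weight to one. We measure an ordered partition $S_0,\dots,S_{k-1}$ by its *defect*
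$$1-\sum_{j=1}^{k-1}w(S_j,S_{j-1}),$$
and write $\mathrm{opt}_k(G)$ for the least defect. This is the unnormalised counterpart of the flow ratio $\Phi_G$ of [15]: for clusters of equal volume it equals $1-4\Phi_G/k$. A *clustering oracle* receives a vertex, makes a few queries to $G$, and returns the index of its cluster. There is no preprocessing, and all answers come from one partition.

**Theorem 1.1.** *Let $k\ge2$ and $T\ge1$ be integers, and let $0<\varepsilon\le1/2$. There is a clustering oracle, using $k\,(2T/\varepsilon)^{O(T)}$ queries and time per vertex, whose expected defect is at most*
$$k\varepsilon+\frac{3k\sqrt\varepsilon}{T}$$
*on every weighted digraph with $\mathrm{opt}_k(G)\le\varepsilon$. For $T=1$ it makes $O(k\varepsilon^{-2}\log(1/\varepsilon))$ queries.*

**Theorem 1.2.** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$, $q\ge1$ and $0<\varepsilon\le1/2$. Every clustering oracle making at most $q$ queries per vertex has expected defect at least*
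$$c\cdot\max\left\{\min\{1,k\varepsilon\},\ \frac{\min\{1,\sqrt{k\varepsilon}\}}{\log(q/\varepsilon)},\ \frac{\min\{1,k\sqrt\varepsilon\}}{\log^3(q/\varepsilon)}\right\}$$
*on some simple, regular, unweighted digraph with $\mathrm{opt}_k(G)\le\varepsilon$.*

Thus the best defect attainable with $\mathrm{poly}(k/\varepsilon)$ queries is $\widetilde\Theta(\min\{1,k\sqrt\varepsilon\})$. The two theorems also give the price of doing better.

**Corollary 1.3.** *Let $\varepsilon$ be sufficiently small, $3\le k\le1/\sqrt\varepsilon$, and $\log^4(1/\varepsilon)\le T\le1/(2\sqrt\varepsilon)$. The least number $q$ of queries that achieves expected defect $k\sqrt\varepsilon/T$ satisfies*
$$\Omega\big(T^{1/3}+T/\sqrt k\big)\le\log q\le O\big(T\log(1/\varepsilon)\big).$$

For fixed $k$ the two sides match up to one logarithm. In particular, reaching defect $2k\varepsilon$ takes $\exp(\widetilde\Theta(1/\sqrt\varepsilon))$ queries. For growing $k$ we do not determine the exact power of $T$.

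**Related work.** Hermitian spectral clustering was introduced in [7] and developed in [15]. Tyler and Zanetti [20] argue that the analysis in [15] does not explain its practical performance, and prove a different structure theorem. Vadhan and Zhang [21] find nearly periodic components from rotated Laplacians. For equations modulo $k$, Li, Sun and Zanetti [17] obtain loss $O(k\sqrt\varepsilon)$ in time $\widetilde O(kn^2)$. All these algorithms are global. We obtain the same loss for chains in time independent of $n$, and show that no algorithm with a polynomial budget does substantially better.

The closest earlier constant-time results need bounded degrees and weights. Yoshida [22] shows that, for every fixed constraint satisfaction problem, constant-time algorithms match the basic linear program and cannot beat it. His linear-programming oracle has a doubly exponential query bound. Our limiting term $k\varepsilon$ is of this type; the new content is the dependence on $q$. Csóka [6] gives a constant-time approximation of maximum flow by exploring whole neighbourhoods. For maximum matching, exponential lower bounds on local algorithms are due to Behnezhad, Roghani and Rubinstein [2]. Like them, we use a few misleading edges to hide a vertex's position in a layered graph. Oracles for undirected clustering [9] need a number of queries polynomial in $n$.

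Our algorithm combines known tools. These are layered cut constructions [11], random-walk solvers for linear systems [1], electrical-flow methods for cuts and their acceleration [5, 16], primal–dual steps with prediction [4, 18], and nested sampling [13]. The main technical novelty is in the lower bounds.

## 2 Preliminaries

Let $G=(V,E,w)$ be a digraph without loops or isolated vertices, with $w(E)=1$. We write $u\leadsto v$ for an edge and $d_v$ for the total weight of the edges at $v$, so $\sum_vd_v=2$. An ordered partition, whose parts may be empty, is a labelling $h:V\to\{0,\dots,k-1\}$. Its defect $\mathrm{def}(h)$ is the weight of the edges $u\leadsto v$ with $h(u)\ne h(v)+1$.

At each vertex $v$, the interval $[0,1)$ is divided among the incoming and outgoing edges in proportion to their weights. A *query* $(v,z)$ returns the other endpoint and the direction of the edge containing $z$. A uniform $z$ gives one step of the random walk that ignores directions. For unweighted graphs this is ordinary adjacency-list access. Our lower bounds also allow the algorithm to know $n=|V|$ and the degrees, and to sample random edges.

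A clustering oracle is a local computation algorithm in the sense of [19]. It knows $k$ and $\varepsilon$, and computes $h(v)$ from $v$, its queries, and a random seed shared by all vertices. Expectations are over the seed, and arithmetic has unit cost.

A *network* is an undirected graph of total weight one with disjoint terminal sets $U_0,U_1$. Terminals can be recognised from their names, and queries are made at the other vertices. A vertex function is *admissible* if it equals $0$ on $U_0$ and $1$ on $U_1$. Put $\nabla\phi(x,y)=\phi(x)-\phi(y)$. Edge functions are antisymmetric, and $\langle f,g\rangle=\sum_ew_ef(e)g(e)$, with each edge counted once. The norms $\|\cdot\|_1\le\|\cdot\|_2$ use the same weights. A *cut* is an admissible function $\phi$ with values in $\{0,1\}$, and its value is $\|\nabla\phi\|_1$.

## 3 Encoding the flow structure into a cut

Define a network $G^{(k)}$ on $V\times\{0,\dots,k\}$, with $U_0=V\times\{0\}$ and $U_1=V\times\{k\}$. For each edge $u\leadsto v$ and each $1\le j\le k$, join $(u,j)$ to $(v,j-1)$ with weight $w(u,v)/k$. The edges at a non-terminal $(v,j)$ correspond exactly to the edges of $G$ at $v$. Hence one query to $G$ answers one query to $G^{(k)}$.

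A walk in $G^{(k)}$ is a walk in $G$ that counts its backward steps minus its forward steps. Powers of a Hermitian adjacency matrix record this count as a phase. Here it is kept as an integer, so the ends of the chain remain visible.

For an admissible $\phi$, define
$$H_\phi(v)=\sum_{j=1}^{k-1}\big(1-\phi(v,j)\big).$$

**Lemma 3.1.** *The following statements hold.*

1. *Every labelling $h$ equals $H_\phi$ for a cut $\phi$ of value at most $\mathrm{def}(h)$.*
2. *For every cut $\phi$, the function $H_\phi$ is a labelling with $\mathrm{def}(H_\phi)\le k\|\nabla\phi\|_1$.*
3. *For admissible $\phi$ and $\psi$, we have $\|\nabla(H_\phi-H_\psi)\|_2\le k\|\nabla(\phi-\psi)\|_2$, where the first norm is taken in $G$.*

## 4 Algorithm

By Lemma 3.1 it suffices to compute a small cut locally. In this section we fix a network that has a cut $\phi^*$ of value at most $\varepsilon$.

### 4.1 Algorithm Description

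**The random-walk subroutine.** Put
$$[\phi,\psi]=\langle\nabla\phi,\nabla\psi\rangle+\varepsilon\sum_xd_x\phi(x)\psi(x).$$
For an edge function $g$, let $\Pi(g)$ be the admissible minimiser of $\frac12[\phi,\phi]+\langle g,\nabla\phi\rangle$. Let $X_0=x,X_1,\dots$ be the random walk, let $\tau\le\infty$ be its hitting time of the terminals, and put $\rho=1/(1+\varepsilon)$. We will show that
$$\Pi(g)(x)=\mathbb E\Big[\rho^\tau\mathbf 1\{\tau<\infty,\ X_\tau\in U_1\}-\sum_{i=1}^{\tau}\rho^i\,g(X_{i-1},X_i)\Big].\tag{1}$$
The subroutine averages this expression over $W$ walks, each truncated after $\ell$ steps. Its seed is a $W\times\ell$ array of uniform numbers, used for every starting vertex. So each seed defines one admissible function on the whole network.

**Main algorithm.** Put $\alpha=\sqrt\varepsilon$ and $f_0=0$. For $t=1,\dots,T$, define:

1. $g_t=\alpha\big(f_{t-1}+\sum_{i<t}f_i\big)$;
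2. $\phi_t$, the subroutine's estimate of $\Pi(g_t)$ with a fresh seed;
3. $f_t$, obtained by clipping $f_{t-1}+\nabla\phi_t/\alpha$ to $[-1,1]$ on each edge.

Let $\bar\phi=\frac1T\sum_t\phi_t$. The output is the cut $\mathbf 1\{\bar\phi>\theta\}$, where $\theta\in(0,1)$ is a uniform number in the seed. These functions are never stored. Each value is computed recursively when it is needed.

For $T=1$ on $G^{(k)}$, the algorithm only runs short walks from $v$ and records how far they climb and descend.

### 4.2 Analysis

**Analysis of the main algorithm.** We first bound the sampling error and the cost.

**Lemma 4.1.** *One can choose $W,\ell=\mathrm{poly}(T/\varepsilon)$ so that, for every $t$,*
$$\mathbb E\,\|\nabla(\phi_t-\Pi(g_t))\|_2^2\le\varepsilon/T^2.$$
*The output at one vertex then takes $(2T/\varepsilon)^{O(T)}$ queries and time. For $T=1$ it takes $O(\varepsilon^{-2}\log(1/\varepsilon))$ queries.*

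Next we bound the value of the cut. Since $\phi^*$ takes only two values, its energy $[\phi^*,\phi^*]$ is $O(\varepsilon)$, so the iteration starts within distance $O(\sqrt\varepsilon)$ of it. We analyse the sampled iterates directly. Their errors therefore add, and are not amplified by later rounds.

**Lemma 4.2.** *The output cut has expected value at most $\varepsilon+3\sqrt\varepsilon/T$.*

To prove Theorem 1.1, run the algorithm on $G^{(k)}$, obtain the cut $\phi$, and return $H_\phi(v)$. This needs $k-1$ values of $\phi$, and Lemmas 3.1, 4.1 and 4.2 give the stated bounds.

**Recovering given clusters.** Two labellings of small defect can be far apart when $G$ is poorly connected. With a spectral gap, one round recovers the relative position of most pairs of vertices.

**Theorem 4.3.** *Let $h$ have defect at most $\varepsilon$. Let $\lambda>0$ be the second smallest eigenvalue of the normalised Laplacian of the undirected graph underlying $G$. Put $H=H_{\phi_1}$, computed with $T=1$. If $u,v$ are drawn independently with probability proportional to degree, then the integer nearest to $H(u)-H(v)$ equals $h(u)-h(v)$ with probability at least $1-32k^2\varepsilon/\lambda$.*

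## 5 Lower Bounds

We show that even estimating the optimal defect is hard. Theorem 1.2 will follow by sampling edges.

**Theorem 5.1.** *There is an absolute constant $0<c_0\le1$ with the following property. Let $k\ge3$, $0<\varepsilon\le1/2$, and let $Q\ge1/\varepsilon$ be an integer. No $Q$-query algorithm distinguishes, with probability $2/3$, simple regular digraphs with $\mathrm{opt}_k\le\varepsilon$ from those with*
$$\mathrm{opt}_k\ge c_0\max\left\{\min\{1,k\varepsilon\},\ \frac{\min\{1,\sqrt{k\varepsilon}\}}{\log Q},\ \frac{\min\{1,k\sqrt\varepsilon\}}{\log^3Q}\right\}.$$

Decreasing $\varepsilon$ by a factor of at most two, we assume from now on that $1/\varepsilon$ is an integer.

### 5.1 From Markov Chains to Digraphs

An *offset chain* on a finite set $\Omega$ moves from $s$ to $t$ and emits an offset $o\in\{-1,0,1\}$ with rational probability $P(s,t,o)$. We require $P(s,t,o)=P(t,s,-o)$ and $P(s,s,\pm1)=0$. The uniform distribution is then stationary. The *violation* of $h:\Omega\to\mathbb R$ is $\Pr[h(t)-h(s)\ne o]$ for one step from a uniform state.

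A *tree experiment* grows a forest adaptively. At each step it creates either a root with a uniform state, or a child of a chosen node by one independent step from that node's state. It sees the offsets but not the states.

Two offset chains $P_{\rm yes},P_{\rm no}$ on the same set form a *$(Z,\delta)$-hard pair* if:

- some $h:\Omega\to\{0,\dots,k-2\}$ has violation at most $\varepsilon$ in $P_{\rm yes}$;
- every $h:\Omega\to\mathbb R$ has violation at least $\delta$ in $P_{\rm no}$;
- for every tree experiment with $Z$ nodes, the two transcripts are within total variation distance $1/10$.

**Lemma 5.2.** *If a $(2Q,\delta)$-hard pair exists, then no $Q$-query algorithm distinguishes $\mathrm{opt}_k\le\varepsilon$ from $\mathrm{opt}_k\ge\delta/3$ on simple regular digraphs with probability $2/3$.*

### 5.2 The Corridor

Let $K=k-2$. A state is a triple $(z,\sigma,r)\in\mathbb Z_K\times\{\pm1\}\times\{1,\dots,N\}$. It describes a particle in corridor $z$, on side $\sigma$, at depth $r$. With probability $\nu$ the particle *jumps*, which resamples $(\sigma,r)$ uniformly. Otherwise it moves left or right with equal probability:

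- A left move lowers $r$ by one. At $r=1$ it instead *crosses a gate*: it emits $\sigma$ and replaces $\sigma$ by $-\sigma$. In $P_{\rm yes}$ it also adds the emitted offset to $z$.
- A right move raises $r$ by one. At $r=N$ it instead replaces $\sigma$ by $-\sigma$. The exception is corridor $z=0$ of $P_{\rm yes}$, which has a *wall*: there the move at $r=N$ does nothing.

All other offsets are zero. To detect the wall, an experiment must follow a particle from deep in a corridor to a gate without a jump.

**Lemma 5.3.** *For every $Z\ge2$ there are $(Z,\delta)$-hard pairs with $\delta=\Omega(\min\{1,k\varepsilon\})$ and with $\delta=\Omega(\min\{1,\sqrt{k\varepsilon}\}/\log Z)$.*

### 5.3 The Conveyor

To gain another factor of $\sqrt k$ we use many particles, and let the level be determined by their number. Concentration keeps this number in a short range. The difficulty is that an experiment can now use some particles to detect noise, and then guide other particles past it.

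A state is a pair $(x,y)$, where $x\in\{0,1\}^{L\times R}$ and $y\in\{0,\dots,M-1\}$. The $R=JB$ columns form $J$ blocks of width $B$. Block $j$ begins at column $c_j=(j-1)B+1$, and $c_{J+1}=R+1$.

With probability $\nu$ the chain performs a *reset*, which overwrites a uniformly chosen block with uniform bits. Otherwise it performs one of the moves $(i,c)$, where $1\le i\le L$ and $0\le c\le R$. Each has probability $\kappa=(1-\nu)/(L(R+1))$.

- The *read* $(i,0)$ flips $x_{i,1}$. If this changes the bit by $\xi\in\{\pm1\}$, it emits $\lfloor(y+\xi)/M\rfloor$ and replaces $y$ by $(y+\xi)\bmod M$.
- For $1\le c<R$, the move $(i,c)$ swaps $x_{i,c}$ and $x_{i,c+1}$.
- The move $(i,R)$ flips $x_{i,R}$ in $P_{\rm no}$ and does nothing in $P_{\rm yes}$.

Only reads emit nonzero offsets. The two chains differ only at the last column. A bit is unlikely to cross a block by chance, and guiding it across requires inspecting that block on two separate branches of the tree. Each inspection must in turn bring a bit across the previous block. Hence every block doubles the size of the experiment.

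**Lemma 5.4.** *If $\kappa\le\nu/J$ and $Z<2^J$, then the two transcripts of every tree experiment with $Z$ nodes are within total variation distance $JZ^22^{1-B}$.*

**Lemma 5.5.** *For every $Z\ge1/\varepsilon$ there is a $(Z,\delta)$-hard pair with $\delta=\Omega(\min\{1,k\sqrt\varepsilon\}/\log^3Z)$.*

Theorem 5.1 follows from Lemmas 5.2, 5.3 and 5.5 with $Z=2Q$. The case $k=3$ also settles the corresponding question for cuts.

**Corollary 5.6.** *Let $\varepsilon$ be sufficiently small and $2\varepsilon\le\delta\le\sqrt\varepsilon/\log^2(1/\varepsilon)$. Consider networks with a cut of value at most $\varepsilon$. The least number $q$ of queries per vertex needed to output a cut of expected value at most $\delta$ satisfies*
$$\Omega(\sqrt\varepsilon/\delta)\le\log q\le O\big((\sqrt\varepsilon/\delta)\log(1/\varepsilon)\big).$$

## 6 Broader Impact

An oracle of this kind can place a firm in a supply chain by following a limited number of links, without collecting the whole network. Its guarantees are averages over edges or vertices, so they do not certify the label of any individual. The results here are theoretical, and the algorithm has not been evaluated on data.

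## References

[1] A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. ITCS 2019.

[2] S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. FOCS 2023.

[3] N. Alon, F. Chung. Explicit construction of linear sized tolerant networks. Discrete Math., 1988.

[4] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vision, 2011.

[5] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.

[6] E. Csóka. Maximum flow is approximable by deterministic constant-time algorithm in sparse networks. arXiv:1005.0513; later version with A. Pongrácz.

[7] M. Cucuringu, H. Li, H. Sun, L. Zanetti. Hermitian matrices for clustering directed graphs: insights and applications. AISTATS 2020.

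[8] J. Esparza, M. Luttenberger, M. Schlund. A brief history of Strahler numbers. LATA 2014.

[9] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021.

[10] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica, 2002.

[11] H. Ishikawa. Exact optimization for Markov random fields with convex priors. IEEE TPAMI, 2003.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[13] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Machine Learning, 2002.

[14] F. Chung. *Spectral Graph Theory*. AMS, 1997.

[15] S. Laenen, H. Sun. Higher-order spectral clustering of directed graphs. NeurIPS 2020.

[16] Y. T. Lee, S. Rao, N. Srivastava. A new approach to computing maximum flows using electrical flows. STOC 2013.

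[17] H. Li, H. Sun, L. Zanetti. Hermitian Laplacians and a Cheeger inequality for the Max-2-Lin problem. ESA 2019.

[18] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. NIPS 2013.

[19] R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. ICS 2011.

[20] G. Tyler, L. Zanetti. An improved and generalised analysis for spectral clustering. arXiv:2511.23261.

[21] S. Vadhan, J. Zhang. Finding nearly-periodic components in digraphs and Markov chains from the spectrum of rotated Laplacian matrices. arXiv:2607.11333.

[22] Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.

## A Omitted details from Section 3

**Proof of Lemma 3.1.** Given $h$, put $\phi(v,j)=\mathbf 1\{j>h(v)\}$. This is a cut with $H_\phi=h$. If $h(u)=h(v)+1$, no copy of the edge $u\leadsto v$ is cut. The copies of any other edge have total weight $w(u,v)$. This proves the first statement.

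For an admissible $\phi$, the boundary values give
$$H_\phi(u)-H_\phi(v)-1=\sum_{j=1}^k\big(\phi(v,j-1)-\phi(u,j)\big).\tag{2}$$
If $\phi$ is a cut, then $H_\phi$ takes values in $\{0,\dots,k-1\}$. By (2), every edge counted in its defect has a cut copy, of weight $w(u,v)/k$. This proves the second statement.

For the third, subtract (2) for $\psi$ from (2) for $\phi$. Apply Cauchy–Schwarz to the $k$ terms, and sum over the edges with weights $w(u,v)=k\cdot w(u,v)/k$. ∎

## B Omitted details from Section 4

**Proof of Lemma 4.1.** At a non-terminal $x$, the minimiser $\phi=\Pi(g)$ satisfies
$$\sum_yw_{xy}\big(\phi(x)-\phi(y)+g(x,y)\big)+\varepsilon d_x\phi(x)=0.$$
Equivalently, $\phi(x)=\rho\,\mathbb E[\phi(X_1)-g(x,X_1)]$. Iterating gives (1), since $\rho<1$.

We have $|g_t|\le T$ and $\sum_{i\ge1}\rho^i=1/\varepsilon$. So the variable in (1) and its truncations are bounded in absolute value by $\Lambda=1+T/\varepsilon$. Truncation after $\ell$ steps changes it by at most $\rho^\ell\Lambda$.

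Put $\eta=\sqrt\varepsilon/(2T)$ and $W=\lceil2\Lambda^2/\eta^2\rceil$. Choose $\ell=O(\varepsilon^{-1}\log(\Lambda/\eta))$ with $\rho^\ell\Lambda\le\eta/2$. The function $g_t$ depends only on the seeds of earlier rounds. Conditional on those seeds, the mean squared error at each vertex is at most $\eta^2/2+\eta^2/4\le\eta^2$. The mean squared error of the gradient on each edge is therefore at most $4\eta^2=\varepsilon/T^2$. No independence between vertices is needed.

Let $C_t$ bound the number of queries needed to compute $\phi_1,\dots,\phi_t$ at one vertex, with $C_0=0$. The value of $g_t$ on an edge is determined by $\phi_1,\dots,\phi_{t-1}$ at its endpoints. Hence
$$C_t\le C_{t-1}+W\ell\,(1+2C_{t-1}),$$
which gives $1+C_T\le(1+2W\ell)^T$. The arithmetic adds a factor polynomial in $T$.

When $T=1$ we have $g_1=0$ and may take $\Lambda=1$. Then $W\ell=O(\varepsilon^{-2}\log(1/\varepsilon))$. ∎

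**Proof of Lemma 4.2.** Write $|\phi|^2=[\phi,\phi]$, $\psi_t=\Pi(g_t)$ and $\Sigma=\sum_{t=1}^T\|f_t-f_{t-1}\|_2^2$. Let $\mathcal H$ be the space of functions vanishing on the terminals. The function $\psi_1=\Pi(0)$ is $[\cdot,\cdot]$-orthogonal to $\mathcal H$. Hence $\chi=\phi^*-\psi_1\in\mathcal H$ satisfies
$$|\chi|^2\le|\phi^*|^2\le\varepsilon+2\varepsilon=3\varepsilon.\tag{3}$$

*The vertex functions.* Define $a_t\in\mathcal H$ by $[a_t,\zeta]=\langle f_t,\nabla\zeta\rangle$ for all $\zeta\in\mathcal H$, and put $s_t=\sum_{i\le t}a_i$. Then
$$\psi_t=\psi_1-\alpha(s_{t-1}+a_{t-1}).$$
Since $\|\nabla\zeta\|_2\le|\zeta|$, we also have $|a_t-a_{t-1}|\le\|f_t-f_{t-1}\|_2$. Using $2\sum_t[a_t,s_{t-1}]=|s_T|^2-\sum_t|a_t|^2$, we obtain
$$\begin{aligned}
\sum_t\langle f_t,\nabla(\psi_t-\phi^*)\rangle
&=-[s_T,\chi]-\frac\alpha2|s_T|^2+\frac\alpha2\sum_t\big(|a_t|^2-2[a_t,a_{t-1}]\big)\\
&\le\frac{|\chi|^2}{2\alpha}+\frac\alpha2\sum_t|a_t-a_{t-1}|^2\\
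&\le\frac{3\varepsilon}{2\alpha}+\frac\alpha2\Sigma.
\end{aligned}\tag{4}$$

*The edge functions.* Clipping is the nearest-point projection onto the set of edge functions with values in $[-1,1]$. So every $f$ in this set satisfies
$$\begin{aligned}
\langle f-f_t,\nabla\phi_t\rangle&\le\alpha\langle f_t-f_{t-1},f-f_t\rangle\\
&=\frac\alpha2\big(\|f-f_{t-1}\|_2^2-\|f-f_t\|_2^2-\|f_t-f_{t-1}\|_2^2\big).
\end{aligned}$$
Summing over $t$ gives
$$\sum_t\langle f-f_t,\nabla\phi_t\rangle\le\frac\alpha2(1-\Sigma).\tag{5}$$

Both (4) and (5) hold for every value of the seed. Add them, with $f=\mathrm{sign}(\nabla\bar\phi)$. Since $\langle f_t,\nabla\phi^*\rangle\le\varepsilon$ and $\alpha=\sqrt\varepsilon$,
$$T\|\nabla\bar\phi\|_1\le T\varepsilon+2\sqrt\varepsilon+\sum_t\|\nabla(\phi_t-\psi_t)\|_1.$$
By Lemma 4.1 the last sum has expectation at most $\sqrt\varepsilon$. Finally, $\bar\phi$ is admissible, and the random threshold cuts each edge $e$ with probability at most $|\nabla\bar\phi(e)|$. ∎

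**Proof of Theorem 4.3.** Let $\phi^*$ be the cut given by Lemma 3.1 for $h$, and put $F=H-h$. By (3) and Lemma 4.1,
$$\mathbb E\|\nabla(\phi_1-\phi^*)\|_2^2\le2\varepsilon+6\varepsilon.$$
Lemma 3.1 then gives $\mathbb E\|\nabla F\|_2^2\le8k^2\varepsilon$. Since $\sum_vd_v=2$, the variational characterisation of $\lambda$ [14] reads
$$\|\nabla F\|_2^2\ge\lambda\,\mathbb E_{u,v}(F(u)-F(v))^2.$$
By Markov's inequality, $\Pr[|F(u)-F(v)|\ge1/2]\le32k^2\varepsilon/\lambda$. ∎

## C Omitted details from Section 5

By convexity it suffices to consider deterministic tree experiments. We number their nodes in order of creation.

### C.1 From Markov chains to digraphs

**Proof of Lemma 5.2.** Let $D$ be a common denominator of all transition probabilities of the two chains. We apply the same construction to each.

*The base graph.* Its vertex set is $\Omega\times\{0,1\}$. From $(s,\beta)$, a transition $(s,t,o)$ with $o\ne0$ leads to $(t,\beta)$ and has level change $o$. A transition with $o=0$ leads to $(t,1-\beta)$ and has level change $1-2\beta$. The reverse transition leads back with the opposite change. Represent the two together by $D\cdot P(s,t,o)$ parallel edges, directed from the higher level to the lower. This gives a loopless $D$-regular multigraph.

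The labelling $(s,\beta)\mapsto h(s)+\beta$ has defect equal to the violation of $h$. So the base graph of $P_{\rm yes}$ has $\mathrm{opt}_k\le\varepsilon$.

Conversely, given a labelling $g$, put $h(s)=(g(s,0)+g(s,1))/2$. Suppose $g$ has the prescribed level change on a transition for both values of $\beta$. Then $h(t)-h(s)=o$. So the violation of $h$ is at most $2\,\mathrm{def}(g)$, and the base graph of $P_{\rm no}$ has $\mathrm{opt}_k\ge\delta/2$.

*The simple graph.* Fix a prime $p\ge D$ and a large integer $m$. Give the edges between each pair of base vertices distinct colours in $\mathbb F_p$. Replace each vertex by a copy of $\mathbb F_p^m\times\mathbb F_p$. Replace an edge of colour $i$ by all pairs $(x,a),(x',a')$ with $x\cdot x'+a+a'=i$, keeping its direction. The result is simple and $Dp^m$-regular. Base labellings lift with unchanged defect.

Each of these bipartite graphs has normalised second singular value $p^{-m/2}$. Indeed, take the Fourier transform in the last coordinate. The trivial character gives the all-ones matrix, and every other character gives $p^{m/2}$ times a unitary matrix. By the expander mixing lemma [3], the fraction of its edges between sets of densities $\mu$ and $\mu'$ is within $p^{-m/2}\sqrt{\mu\mu'}$ of $\mu\mu'$.

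Given a labelling of the simple graph, label each base vertex by an independent uniform vertex of its copy. Sum the mixing bound over consecutive pairs of labels and apply Cauchy–Schwarz. This shows that the expected defect of the base labelling is within $p^{-m/2}$ of the given defect. For large $m$, the simple graph of $P_{\rm no}$ therefore has $\mathrm{opt}_k\ge\delta/3$.

*Simulation.* Permute the vertex names and all adjacency lists uniformly at random, and let $m\to\infty$ with $Q$ fixed. We may assume that no list entry is queried twice.

A name not seen before lies over a base vertex that is uniform up to total variation $o(1)$. A new list entry is uniform among the edges not yet found in that list. Up to an error $o(1)$, it follows one step of the chain and ends at an unseen vertex with a uniform unused name. Its direction is determined by the offset and by $\beta$. The bit $\beta$ is in turn determined by a fair coin at the root and the earlier offsets. A random edge is simulated by a root and one child.

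So a tree experiment with at most $2Q$ nodes simulates the algorithm with error $o(1)$. The two acceptance probabilities differ by at most $1/10+o(1)<1/3$. ∎

### C.2 The corridor

**Proof of Lemma 5.3.** In $P_{\rm no}$, the left and right moves of each corridor form a cycle of length $2N$ with total offset $\pm1$. Every function violates some step of each cycle, together with the reverse step. Each step has probability $(1-\nu)/(4NK)$. So every violation is at least
$$(1-\nu)/(2N).\tag{6}$$

*The first pair.* Take $\nu=0$ and $N=\lceil1/(2K\varepsilon)\rceil$, and remove the wall from $P_{\rm yes}$. The coordinates $(\sigma,r)$ and the offsets now evolve identically in the two chains. In $P_{\rm yes}$, the function $h=z\in\{0,\dots,K-1\}$ fails at one gate only, so its violation is $1/(2NK)\le\varepsilon$. Now (6) gives the first bound.

*The second pair.* Keep the wall, and take
$$\nu=\min\{1/2,K\varepsilon\},\qquad N=2\big\lceil\ln(10Z^2)/\sqrt\nu\,\big\rceil.$$
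Put $h=z$ in corridors $1,\dots,K-1$. In corridor $0$, put $h=0$ on side $+1$ and $h=K$ on side $-1$. In $P_{\rm yes}$ only jumps in corridor $0$ can violate $h$, so its violation is at most $\nu/K\le\varepsilon$. By (6), it remains to compare the transcripts.

Run both chains with the same root states, moves and jump targets. Call a node *deep* if $r>N/2$. A *leak* is a gate crossing made from a node that is reached from a deep node by a descending path without jumps. While the transcripts agree, the depths agree at all nodes. The sides agree too, except along jump-free paths below a node of depth $N$. So the transcripts can differ only if the run of $P_{\rm no}$ has a leak.

Consider the first leak, made from a node $b$, and let $a$ be the nearest deep ancestor of $b$. The path from $a$ to $b$ contains no jump, no gate crossing and no right move at depth $N$. Hence its left moves outnumber its right moves by at least $N/2$. We bound the probability of this for fixed indices $a$ and $b$.

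Call a move *hidden* unless it is a jump to a position that is not deep. Let $C$ be the set of nodes reached from $a$ by descending paths of hidden moves, including $a$ itself. Define a modified run in which the experiment is told offset zero on every edge whose upper end is in $C$. If $a$ is deep, a nonzero offset on such an edge is a leak. In that case the modified run agrees with the true run until the first leak.

Every descendant of $a$ outside $C$ lies at or below a jump that leaves $C$ and overwrites $(\sigma,r)$. So the modified run can be carried out without revealing the moves inside $C$, beyond the fact that they are hidden. Conditional on everything revealed, these moves are independent. Each is a left or right move with probability $(1-\nu)/(1-\nu/2)\le e^{-\nu/2}$, and the two directions are equally likely.

Suppose $b\in C$ is at distance $\ell$ from $a$. By Hoeffding's inequality [12], the conditional probability that the path has the required form is at most
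$$\exp\Big(-\frac{\nu\ell}2-\frac{N^2}{8\ell}\Big)\le e^{-N\sqrt\nu/2}\le\frac1{10Z^2}.$$
A union bound over $a$ and $b$ completes the proof. ∎

### C.3 The conveyor

**Proof of Lemma 5.4.** Run both chains with the same root states, moves and reset values. Give *class* $j$ to the resets of block $j$ and to the moves $(i,c)$ with $c$ in block $j$. Reads have class $0$. For $j\ge1$, a move of class $j$ does not touch any column before $c_j$.

*Traces.* Consider a read of row $i$ made from a node $v$. Its *trace* starts in cell $(i,1)$ at $v$ and follows that bit upwards through the ancestors of $v$, according to these rules:

- It changes column when it passes a swap involving its cell.
- It stops at a root, or at a reset of its current block.
- If it passes the move $(i,R)$ while in column $R$, it enters a fictitious column $R+1$ at the upper node and stops.

If the trace does not enter column $R+1$, then the bit read is the same in both chains. Indeed, it is determined by the root or reset value where the trace stops, and by the reads that flipped it on the way. The counters and offsets are determined by the root states and the bits read. So the transcripts agree unless some trace in the run of $P_{\rm no}$ enters column $R+1$.

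Call a node *$j$-marked* if some trace of this run is in a column $\ge c_j$ at that node. For a node index $a$ and $1\le j\le J$, let $\mathcal B_{a,j}$ be the event that $a$ is $(j+1)$-marked and that all $j$-marked nodes in the subtree of $a$ lie on one descending path. We claim that
$$\Pr[\mathcal B_{a,j}]\le Z\,2^{1-B}.\tag{7}$$

*Crossings.* A sequence of class-$j$ moves contains a *crossing* if, for some row $i$, the moves
$$(i,c_{j+1}-1),\ (i,c_{j+1}-2),\ \dots,\ (i,c_j)$$
occur as a subsequence with no reset between the first and the last.

Consider $Z$ independent class-$j$ moves. Once the position of the first move of a crossing is fixed, so is the row. Each of the next $B-1$ required moves arrives before a reset with probability at most $\kappa/(\kappa+\nu/J)\le1/2$. So a crossing occurs with probability at most $Z2^{1-B}$.

Now suppose $a$ is $(j+1)$-marked, and follow a trace that marks it. Let $a'$ be the first node at which this trace is in column $c_{j+1}$. Let $u$ be the last node before $a'$ at which it is in column $c_j$. Both lie in the subtree of $a$. Between $u$ and $a'$ the trace traverses block $j$ without meeting a reset of that block. So $u$ is $j$-marked, and the class-$j$ moves on the path from $a$ down to $u$ contain a crossing.

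*Deferred decisions.* Fix $a$ and $j$. As the experiment runs, reveal all root states and the class of every move. Reveal the moves themselves as well, except that class-$j$ moves on edges below $a$ are kept *sealed*.

To answer a read, follow its trace. While the trace is in a column before $c_j$, sealed moves do not affect it. Outside the subtree of $a$ there are no sealed moves. If the trace first reaches a column $\ge c_j$ at a node $v$ in the subtree of $a$, unseal all remaining sealed moves on the path from $a$ to $v$, from top to bottom. The whole state at $v$ is then known, and hence so is the bit read.

Every offset, every choice of the experiment, and every choice of the next move to unseal is thus determined by information already revealed. Consequently the unsealed moves, listed in order of unsealing, form an initial segment of a sequence of $Z$ independent class-$j$ moves.

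On $\mathcal B_{a,j}$, all the nodes $v$ that cause unsealing lie on one descending path from $a$. The moves are therefore unsealed in their top-to-bottom order on that path. The unsealed part includes the path from $a$ to the node $u$ above. So the independent sequence contains a crossing, which proves (7).

*Doubling.* With probability at least $1-JZ^22^{1-B}$, none of the events $\mathcal B_{a,j}$ occurs. Then every $(j+1)$-marked node has two $j$-marked descendants with disjoint subtrees. By induction, its own subtree has at least $2^j$ nodes; this is the usual size bound for trees of given Strahler number [8]. Since $Z<2^J$, no node is $(J+1)$-marked, and the transcripts agree. ∎

**Proof of Lemma 5.5.** Put $J=\lceil\log_2Z\rceil+1$ and $B=3J+5$.

If $k<8$, the second bound of Lemma 5.3 suffices. If $\varepsilon B>1$, then $\sqrt\varepsilon\le\varepsilon\sqrt B$, and the first bound of Lemma 5.3 suffices. Otherwise set
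$$\nu=\frac\varepsilon2,\qquad L=\Big\lceil\frac2{\varepsilon B}\Big\rceil,\qquad\Gamma=\sqrt{LR\ln(8/\varepsilon)},\qquad M=\Big\lceil\frac{2\Gamma}{k-4}\Big\rceil.$$
Then $\kappa\le1/(LJB)\le\nu/J$. By Lemma 5.4, the transcripts are within distance $J\,2^{2J}\,2^{-3J-4}\le1/10$.

*The chain $P_{\rm yes}$.* Let $|x|$ be the number of ones in $x$, and put
$$h(x,y)=\big\lfloor(|x|-y)/M\big\rfloor.$$
A read with offset $o$ changes $|x|-y$ by exactly $Mo$. The other moves $(i,c)$ leave it unchanged. So only resets can violate $h$.

By Hoeffding's inequality, a uniform state has $\big||x|-LR/2\big|\le\Gamma$ with probability at least $1-\varepsilon/4$. On these states, $(|x|-y)/M$ lies in an interval of length less than $2\Gamma/M+1\le k-3$. We can therefore shift $h$ by an integer so that it maps them into $\{0,\dots,k-2\}$, and clip it to this range elsewhere. Both ends of a step are uniform, so the resulting violation is at most $\nu+2\cdot\varepsilon/4=\varepsilon$.

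*The chain $P_{\rm no}$.* Fix a row $i$ and consider the sequence of moves
$$(i,0),(i,1),\dots,(i,R-1),(i,R),(i,R-1),\dots,(i,1).$$
It flips the first bit, carries it to the last column, flips it back, and returns it. So it restores $x$, and it changes $y$ by $\pm1$ modulo $M$, with a sign depending only on $x_{i,1}$. Repeating it $M$ times gives a closed walk with total offset $\pm1$. Any function $h$ must violate some step of this walk.

Let $v_{i,c}$ be the probability that $h$ violates the move $(i,c)$ from a uniform state. Start the closed walk at a uniform state. Every move is a bijection, so every state of the walk is uniform. Each move is used at most $2M$ times, and therefore $2M\sum_cv_{i,c}\ge1$. Summing over the rows, the violation of $h$ is at least
$$\kappa\sum_{i,c}v_{i,c}\ge\frac{1-\nu}{2M(R+1)}.$$

Finally, $\varepsilon B\le1$ gives $LR\le3J/\varepsilon$. Since $Z\ge1/\varepsilon$, we have $\Gamma=O(\log Z/\sqrt\varepsilon)$, and so $M=O(\log Z/\min\{1,k\sqrt\varepsilon\})$. Together with $R=O(\log^2Z)$, this proves the lemma. ∎

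### C.4 Consequences for oracles

**Proof of Theorem 1.2.** Put $Q=\lceil3/(c_0\varepsilon)\rceil(2q+1)$, and let $\delta$ be the bound in Theorem 5.1. Then $c_0\varepsilon\le\delta\le1$ and $\log Q=O(\log(q/\varepsilon))$.

Suppose an oracle has expected defect at most $\delta/9$ on every simple regular digraph with $\mathrm{opt}_k\le\varepsilon$. Sample $\lceil2/\delta\rceil\le3/\delta$ edges. For each one, draw a fresh seed and label both endpoints. Reject if some sampled edge $u\leadsto v$ has $h(u)\ne h(v)+1$. This takes at most $Q$ queries.

If $\mathrm{opt}_k\le\varepsilon$, the test rejects with probability at most $1/3$. If $\mathrm{opt}_k\ge\delta$, every labelling has defect at least $\delta$, so the test accepts with probability at most $e^{-2}$. This contradicts Theorem 5.1. ∎

**Proof of Corollary 1.3.** For the upper bound, apply Theorem 1.1 with $\lceil6T\rceil$ rounds, and note that $k\varepsilon\le k\sqrt\varepsilon/(2T)$. For the lower bound, Theorem 1.2 gives
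$$\log(q/\varepsilon)=\Omega\big(T^{1/3}+T/\sqrt k\big).$$
Since $T^{1/3}\ge\log^{4/3}(1/\varepsilon)$, the term $\log(1/\varepsilon)$ can be absorbed. ∎

**Proof of Corollary 5.6.** For the upper bound, apply Lemmas 4.1 and 4.2 with $T=\lceil6\sqrt\varepsilon/\delta\rceil$. For the lower bound, run the given cut oracle on $G^{(3)}$. By Lemma 3.1, this is a clustering oracle with $2q$ queries and expected defect at most $3\delta$. Theorem 1.2 gives $\log(2q/\varepsilon)=\Omega(\sqrt\varepsilon/\delta)$. The claim follows because $\sqrt\varepsilon/\delta\ge\log^2(1/\varepsilon)$. ∎
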